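# Learning to Reason with Uncommon Queries: Conditional Lower Bounds for DNF Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khardon and Roth showed that an agent with membership queries can Learn to Reason about every world of polynomial DNF size, provided that the query language is *common*, that is, has a monotone basis of polynomial size. We ask how far this condition can be relaxed. Our main assumption is that $k$-juntas over $m$ variables cannot be learned from uniform examples by circuits of size $2^{O(k)+o(m)}$.

Under this assumption, a query language that is closed under permuting the variables supports polynomial mistake-bound Learning to Reason about DNF worlds if and only if it is common. In particular, clause width $O(\log n)$ is the exact limit for CNF queries. For every language satisfying a mild effectiveness condition, the basis must have size $n^{O(\log^2 n)}$. An unconditional example shows that, without symmetry, size $n^{\Omega(\log n/\log\log n)}$ is attainable.

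The main tool is an unconditional reduction from worst-case learning of juntas, by circuits, to on-line learning of DNF with membership queries. It uses no signature scheme, and for each polynomial running time it increases the number of variables only by a constant factor.

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Juntas, lower bounds, membership queries, model-based reasoning, monotone basis

## 1. Introduction

Imagine an agent that has been put in charge of a building. It is asked whether certain rules always hold there. Whenever it wrongly endorses a rule, it is shown a situation that violates the rule, and between questions it may run experiments. Suppose it masters all rules that mention logarithmically many attributes. Its owner now wants to ask about slightly longer rules. Should the owner look for a better agent, or give up?

The Learning to Reason framework of Khardon and Roth [1997] makes this question precise. Their central example is an algorithm that reasons about any world with a small DNF, without learning to classify that world. The algorithm stores a set of minimal models for each element of a *monotone basis* of the query language. It is efficient when the basis is small, and such languages are called *common*. Clauses of width $O(\log n)$ are common, and so are clauses with $O(1)$ positive literals.

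The basis enters this result through the choice of knowledge representation, so one may hope that another representation would do without it. In this paper we give evidence to the contrary. The lower bounds place no restriction on what the agent stores or how it answers.

### 1.1. Overview of the Paper

Some assumption is needed, since with unlimited time the halving algorithm makes polynomially many mistakes for every query language. Our main assumption, Hypothesis J, is an exponential form of the conjecture that juntas are hard to learn from uniform examples. It is a worst-case assumption, and it concerns neither queries nor reasoning. For polynomial mistake-bound algorithms with membership queries, we show:

— Under Hypothesis J, a symmetric query language supports Learning to Reason about DNF worlds if and only if it is common (Theorem 4.3). Thus width $w(n)$ is feasible exactly when $w(n)=O(\log n)$, and $w(n)$ positive literals are feasible exactly when $w(n)=O(1)$.

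— The second of these thresholds also follows from a standard polynomial assumption, the existence of a local pseudorandom generator with polynomial stretch (Theorem 5.1).

— Under Hypothesis J, every effective language that supports Learning to Reason about DNF worlds has a basis of size $n^{O(\log^2 n)}$ (Theorem 6.1.2). Unconditionally, one such language requires a basis of size $n^{(1-o(1))\log n/\log\log n}$ (Theorem 6.2.1).

— Unconditionally, if the world has a small CNF as well as a small DNF, then *all* CNF queries can be handled (Theorem 7.1).

The results under Hypothesis J rest on Theorem 3.1. It implies that $n$-term DNF over any $\omega(\log n)$ variables is hard to learn on-line, even with membership queries. It also has an unconditional consequence: if DNF is learnable on-line with membership queries in polynomial time, then $\log n$-juntas are learnable from uniform examples by circuits of polynomial size.

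### 1.2. Comparison with Related Work

The closest earlier lower bound that we know of combines three results. Reasoning with all clauses implies classification [Khardon and Roth 1997, Theorem 4.1]. Given digital signatures, membership queries do not help in learning DNF [Angluin and Kharitonov 1995]. Learning DNF from examples is hard under assumptions on random $K$-SAT [Daniely and Shalev-Shwartz 2016], local generators [Daniely and Vardi 2021], or lattices [Vardi 2026]. With padding, this excludes clauses of width $n^{\epsilon}$.

Stronger assumptions allow the width to be scaled down. To exclude *every* width $\omega(\log n)$ in this way, however, the length of an instance must be linear in the logarithm of the running time. That length includes the signature and the whole computation that verifies it. We know of no earlier reduction with this property, and of no earlier characterization of the feasible query languages. Work on implicit learning [Juba 2013] uses a distributional notion of correctness and does not address this question.

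Several ideas are borrowed. Accepting all malformed instances is the device of Angluin and Kharitonov [1995]. Our tree of instances is related to the construction of Goldreich et al. [1986], and to constructions that feed the output of one weak pseudorandom function into another [Naor and Reingold 1999; Maurer and Sjödin 2007]. What we exploit is that the intermediate values in such a chain can be revealed, and can then be checked by a small secret formula. Juntas were proposed as a source of pseudorandomness by Blum et al. [1993]. We use the minimax theorem as in Impagliazzo [1995], and the recursion on relevant variables of Mossel et al. [2004]. The encoding of product sets by terms appears in Daniely and Shalev-Shwartz [2016] and Daniely and Vardi [2021]. Lemma 6.1.1 is due to Alon et al. [2021].

Section 2 gives the definitions and Section 3 the main reduction. Sections 4 and 5 treat symmetric languages, Section 6 general languages, and Section 7 worlds with a small CNF.

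## 2. Preliminaries

Logarithms are to base 2, and $[N]=\{1,\dots,N\}$. No variable occurs twice in a clause. We write $f\models\alpha$ if every model of $f$ satisfies $\alpha$.

### 2.1. Query Languages

A *query language* $\mathcal Q$ specifies, for each $n$, a set $\mathcal Q_n$ of clauses over $x_1,\dots,x_n$. A query is a conjunction of polynomially many of these clauses. The language $w$-CNF consists of the clauses with at most $w$ literals. The language $w$-quasi-Horn consists of those with at most $w$ positive literals.

*Definition 2.1.1.* A set $B\subseteq\{0,1\}^n$ is a *basis* for $\mathcal Q_n$ if every clause of $\mathcal Q_n$ is falsified by some member of $B$. The least size of a basis is denoted $\beta(\mathcal Q_n)$. The language is *common* if $\beta(\mathcal Q_n)$ is polynomially bounded.

This is the monotone basis of Bshouty [1995], stated for clauses.

*Definition 2.1.2.* A language is *symmetric* if each $\mathcal Q_n$ is closed under permutations of the variables. It is *effective* if a polynomial time algorithm, given $n$ and a clause $\alpha$, finds a clause of $\mathcal Q_n$ containing all the literals of $\alpha$ whenever one exists.

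For example, every language closed under deleting literals is effective, since the algorithm can return $\alpha$.

### 2.2. On-Line Learning

In a *reasoning* trial, the algorithm receives a query $\alpha$ and predicts whether $f\models\alpha$, where $f$ is the unknown world. It is then told whether it was right. After a wrong "yes" it also receives a model of $f$ that falsifies $\alpha$. In a *classification* trial, it receives an instance $z$, predicts $f(z)$, and is told the value.

In both cases the algorithm may ask membership queries before the first trial and after each trial. As in Khardon and Roth [1997, Definition 3.2.4], it may not ask them while making a prediction.

*Definition 2.2.1.* A randomized program for a fixed universal machine has *cost* $T$ on a class of targets if:

1. its length, its initialization time, and its time for each trial and the subsequent update are at most $T$; and
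2. for every target in the class and every fixed sequence of trials, with counterexamples fixed in advance, it makes at most $T$ mistakes with probability at least $2/3$.

A *Mistake Bound Learn to Reason (MB-L2R) algorithm* for $(\mathrm{DNF},\mathcal Q)$ consists of such a program for each $n$ and $s$. It must have cost $\mathrm{poly}(n,s)$ on the worlds that have a DNF with at most $s$ terms.

Programs are clocked, so the time bound holds whatever answers they receive. Allowing randomness and nonuniformity only strengthens the lower bounds. Our hard worlds have at most $n^3$ terms, and our hard queries are single clauses.

THEOREM 2.2.2 [Khardon and Roth 1997, Theorem 6.5.1.1]. *If $\mathcal Q$ is common, then $(\mathrm{DNF},\mathcal Q)$ has an MB-L2R algorithm, which is given the basis.*

The algorithms we construct are uniform and deterministic, and they update only after mistakes. For such algorithms it suffices to treat single clauses. A conjunction is answered "yes" when all its clauses are. After a wrong "yes", the counterexample identifies a mispredicted clause. After a wrong "no", any rejected clause was mispredicted.

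### 2.3. The Assumptions

A *$k$-junta* is a Boolean function that depends on at most $k$ of its variables. A randomized circuit *learns* $k$-juntas over $m$ variables if, given uniform random examples labeled by any such function, it outputs the set of relevant variables with probability at least $2/3$. The truth table can then be read from $O(k2^k)$ further examples.

*Hypothesis J.* For every $c$ there is an integer $\rho$ such that, for all sufficiently large $k$, no circuit of size $2^{ck}$ learns $k$-juntas over $\rho k$ variables.

Exhaustive search takes time $2^{k\log\rho+O(k)}$. The hypothesis asks only that the optimal coefficient of $k$ be unbounded as $\rho$ grows. The known improvements on exhaustive search [Mossel et al. 2004; Valiant 2015] save a constant factor in the exponent. The analogous statement for statistical query algorithms follows from Blum et al. [1994], since the class contains at least $\rho^k$ parities. We stress that Hypothesis J is not known to follow from the more familiar conjecture about $\log m$-juntas.

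Section 5 uses the following assumption instead (see, e.g., Ishai et al. [2008]).

*Hypothesis PRG.* There are a constant $d$ and maps $\Phi_N:\{0,1\}^N\to\{0,1\}^{N^2}$, each output bit depending on $d$ input bits, such that polynomial size circuits distinguish the output on a uniform input from a uniform string with advantage at most $N^{-\omega(1)}$.

## 3. Learning to Classify over Few Variables

In this section we prove the main reduction.

THEOREM 3.1. *There is an absolute constant $C_0$ with the following property. Let $k,\rho\ge1$ and $r\ge3$ be integers, put*
$$K=2^k,\qquad m=\rho k,\qquad D=(12\rho r+1)rk,$$
*and suppose that $D\le K$. If DNFs with at most $K^9$ terms over $D$ variables have a classification algorithm of cost $K^{r-2}$, then a circuit of size $K^{C_0r}$ learns $k$-juntas over $m$ variables.*

The important point is that the exponent $C_0r$ does not depend on $\rho$. We first record two consequences.

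COROLLARY 3.2. *Assume Hypothesis J. For every $c$ there is a constant $C$ such that, for all large $n$ and all $D'$ with $C\log n\le D'\le n$, DNFs with at most $n$ terms over $D'$ variables have no classification algorithm of cost $n^c$.*

PROOF. By padding instances with zeros, such an algorithm also handles any smaller number of variables. The cost is then at most $n^{c'}$, for a positive integer $c'$ depending only on $c$. Put $r=10c'+2$, take $\rho$ from Hypothesis J for the exponent $C_0r$, and put $C=(12\rho r+1)r$.

Let $k=\lfloor(\log n)/9\rfloor$. For large $n$ we have $K^9\le n\le K^{10}$ and $D=Ck\le\min(D',K)$. The cost is at most $K^{r-2}$, so Theorem 3.1 contradicts the choice of $\rho$. □

COROLLARY 3.3. *If DNF has an on-line classification algorithm of polynomial cost using membership queries, then $\log n$-juntas over $n$ variables are learned by circuits of polynomial size.*

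PROOF. Take $k=2\lceil\log n\rceil$, $\rho=\lceil n/k\rceil$, and a sufficiently large constant $r$. Then $D=O(n)\le K$ for large $n$. Pad the examples with random bits to length $m$. □

The proof of Theorem 3.1 arranges $M=K^r$ instances in a tree. The data at each node are obtained by applying secret juntas to the data at its parent. An instance lists the data along one path, so a small DNF can detect any inconsistency in it. If the juntas look random, membership queries never find an instance that has not yet been presented, and the labels cannot be predicted.

Throughout the section, $A$ is the assumed algorithm, $T=K^{r-2}$, and $t=3r$. The condition $D\le K$ gives $K\ge128$, $m\le K$ and $12\rho r^2\le K$.

### 3.1. Removing the Bias

A hard junta may be very biased, while its inputs must be uniform. We therefore need a compact way to turn biased bits into nearly uniform ones.

Fix $\mu\in\{1/K,\dots,(K-1)/K\}$. A *$\mu$-coin* is a bit that equals 1 with probability $\mu$. Toss independent $\mu$-coins until the sequence seen so far has probability at most $K^{-2}$. This defines a finite binary tree, the *coin tree*, and a distribution $\Lambda$ on its leaves. Every leaf has probability in $(K^{-3},K^{-2}]$. Hence there are fewer than $K^3$ leaves and fewer than $K^3$ internal nodes. Name the leaves by distinct strings of $3k$ bits.

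Partition $[0,1)$ into half-open intervals, one for each leaf, with length equal to the leaf's probability. Let $\chi(\ell)\in\{0,1\}^k$ be the first $k$ binary digits of the left endpoint of the interval of $\ell$.

*Definition 3.1.1.* A *record* is an array $\lambda=(\lambda_{i,e})_{i\in[\rho],e\in[t]}$ of leaves. Its *value* $Y(\lambda)\in\{0,1\}^m$ consists of $\rho$ blocks, the $i$th being $\bigoplus_{e\le t}\chi(\lambda_{i,e})$. An *ideal record* has independent entries drawn from $\Lambda$.

LEMMA 3.1.2. *An ideal record equals any given record with probability at most $K^{-2t}$. Its value has full support and is within statistical distance $\rho K^{-t}$ of uniform.*

PROOF. The first claim holds because each leaf has probability at most $K^{-2}$. For the same reason, the distribution $P$ of $\chi(\ell)$ gives each string a probability within $K^{-2}$ of $1/K$. So $P$ has full support and $\|P-U\|_1\le1/K$, where $U$ is uniform.

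Under convolution on $\{0,1\}^k$ we have $P^{*t}-U=(P-U)^{*t}$. The $\ell_1$ norm is submultiplicative, so each block is within $K^{-t}$ of uniform. The $\rho$ blocks are independent, and the claim follows. □

### 3.2. The Target Function

We refer to $k$-juntas over $m$ variables as *keys*. A *gadget* $G$ places a key at each internal node of the coin tree. On input $y$, it walks from the root, using the value of the current key on $y$ in place of a coin. Its output $G(y)$ is the leaf reached.

Choose a gadget $G_{j,a,i,e}$ for every $j\in[r]$, $a\in\{0,1\}^k$, $i\in[\rho]$ and $e\in[t]$. The keys of this gadget have *level* $j$. Choose also one key $h^*$ of level $r+1$, and a string $y_\emptyset\in\{0,1\}^m$. The number of keys is at most $3\rho r^2K^4+1\le K^5$.

An *address* is a sequence of at most $r$ strings from $\{0,1\}^k$. It is *full* if it has length $r$. For an address $va$ of length $j$, and for a full address $u$, define
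$$\lambda^{va}_{i,e}=G_{j,a,i,e}(y_v),\qquad y_{va}=Y(\lambda^{va}),\qquad b_u=h^*(y_u).\tag{1}$$

The *transcript* $\tau(u)$ of a full address lists $u$ and, for each nonempty prefix $v$ of $u$, the record $\lambda^v$ together with all its partial sums $\bigoplus_{e'\le e}\chi(\lambda^v_{i,e'})$. Its length is $rk+r\rho t\cdot4k=D$. The final partial sums for $v$ spell out $y_v$. Define
$$g(z)=\begin{cases}b_u&\text{if }z=\tau(u),\\1&\text{if }z\text{ is not a transcript.}\end{cases}\tag{2}$$

LEMMA 3.2.1. *For every choice of the keys and of $y_\emptyset$, the function $g$ has a DNF with at most $K^9$ terms.*

PROOF. Parse a string $z$ into the fields of a transcript. By induction on $j$, it is a transcript exactly when the following hold for each of the $3\rho r^2$ triples $(j,i,e)$.

(a) Entry $(i,e)$ of the $j$th record equals $G_{j,a,i,e}(y)$. Here $a$ is the $j$th component of the address in $z$. The string $y$ consists of the final partial sums of the preceding record in $z$, or is $y_\emptyset$ if $j=1$.

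(b) The corresponding partial sum is the XOR of the preceding partial sum (zero if $e=1$) and $\chi$ of the entry.

To express a violation of (a), fix one of the $K$ values of $a$ and one of the $K^3$ values $\ell$ of the entry. If $\ell$ names no leaf, one term suffices. Otherwise, (a) fails exactly when some key on the path to $\ell$ has the wrong value on $y$. There are fewer than $K^3$ keys on the path, and each contributes at most $K$ terms. This gives at most $K^8$ terms for the triple.

Condition (b) involves at most $5k$ variables, so its violation needs at most $K^5$ terms. Finally, add at most $K$ terms for $h^*$ applied to the final partial sums of the last record. The total is at most $3\rho r^2(K^8+K^5)+K\le K^9$. □

### 3.3. From Few Mistakes to a Statistical Test

A *table* assigns a record to each nonempty address and a label $b_u$ to each full address. Any table, whether or not it arises from (1), defines transcripts and a function $g$ by (2).

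The *test* of a table runs $A$ on the $M$ transcripts in lexicographic order of their addresses. It answers membership queries according to (2), by looking in the table. It accepts if $A$ makes at most $T$ mistakes. The test is computed by a randomized circuit of size $K^{O(r)}$. Here and below, all implied constants are absolute.

By Lemma 3.2.1, every table arising from (1) is accepted with probability at least $2/3$.

LEMMA 3.3.1. *If all records are ideal, all labels are $\mu$-coins, and all these are independent, then the test accepts with probability at most $5/K$.*

PROOF. Modify the run so that a membership query is answered by 1 unless it is the transcript of a completed trial. In this run, the view of $A$ is independent of $\lambda^u$ for every full address $u$ not yet presented.

A membership query contains just one address. By Lemma 3.1.2, it therefore equals a transcript not yet presented with probability at most $K^{-2t}$. There are at most $(M+1)T\le K^{2r}$ queries, so this ever happens with probability at most $1/K$. When it does not happen, the original and modified runs coincide.

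In the modified run, $b_u$ is independent of the view of $A$ when it predicts the label of $\tau(u)$. Conditioned on the past, each prediction is wrong with probability at least $\min(\mu,1-\mu)\ge1/K$. The number of mistakes thus dominates a binomial variable with mean $K^{r-1}\ge2T$. By Chebyshev's inequality, it is at most $T$ with probability at most $4/K^{r-1}\le4/K$. □

The *advantage* of a circuit on a function $h$ is the difference between two acceptance probabilities. The first is on $M$ uniform examples labeled by $h$. The second is on $M$ uniform examples labeled by independent $\mu$-coins.

LEMMA 3.3.2. *For every distribution $\Pi$ on keys, some deterministic circuit of size $K^{O(r)}$ has expected advantage at least $1/(2K^5)$ on $h\sim\Pi$.*

PROOF. Draw all keys independently from $\Pi$, and draw $y_\emptyset$ uniformly. To *idealize* a key of level $j$ is to replace its values on the strings $y_v$, for the addresses $v$ of length $j-1$, by independent $\mu$-coins, one for each address. Let $H_j$ be the distribution of the table when all keys of levels at most $j$ are idealized.

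In $H_j$, the records at addresses of length at most $j$ are independent and ideal. The test accepts $H_0$ with probability at least $2/3$. By Lemma 3.3.1, it accepts $H_{r+1}$ with probability at most $5/K$.

Consider the step from $H_{j-1}$ to $H_j$. If $j\ge2$, alter both distributions as follows. For every address $v$ of length $j-1$, first draw $y_v$ uniformly and independently. Then draw $\lambda^v$ as an ideal record conditioned on having value $y_v$. By Lemma 3.1.2, this changes each distribution by at most $M\rho K^{-t}$. No alteration is needed for $j=1$. The total change over all steps is at most $2r\rho K^{-2r}\le1/K$.

Pass between the two altered distributions by idealizing the keys of level $j$ one at a time. Summed over all levels, these single changes reduce the acceptance probability by at least $2/3-6/K\ge1/2$. So one of them, concerning a key of some level $j$, reduces it by at least $1/(2K^5)$.

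We now describe the circuit. It uses its first $K^{j-1}$ examples as the strings $y_v$ for the addresses of length $j-1$, and their labels as the values of this key. It then completes the table and runs the test.

All other random choices can be made before the examples are seen. They are the other keys, the $\mu$-coins, the records at shorter addresses, the random bits of $A$, and the following lookup data when $j\ge2$. For each $v$ of length $j-1$, each $i\in[\rho]$ and each $a\in\{0,1\}^k$, draw $t$ leaves from $\Lambda^t$ conditioned on their $\chi$-values having XOR equal to $a$. The rows of an ideal record are independent. Hence looking up the blocks of $y_v$ in these data produces $\lambda^v$ with exactly the required conditional distribution.

With labels from $h\sim\Pi$, the table has the distribution just before the chosen key is idealized. With independent $\mu$-coins as labels, it has the distribution just after. By averaging, the advance choices can be fixed without decreasing the expected advantage. They occupy $K^{O(r)}$ bits, and the resulting circuit has size $K^{O(r)}$. □

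### 3.4. From the Test to the Relevant Variables

PROOF OF THEOREM 3.1. Let $J_\mu$ be the set of keys with mean $\mu$. Consider the finite game in which one player chooses $h\in J_\mu$, the other chooses a circuit of the size given in Lemma 3.3.2, and the payoff is the advantage. By that lemma and the minimax theorem, some distribution on circuits has expected advantage at least $1/(2K^5)$ on *every* $h\in J_\mu$.

We have $|J_\mu|\le2^m2^K\le2^{2K}$. By Hoeffding's inequality and a union bound, there is a list of $O(K^{11})$ circuits whose average advantage on every $h\in J_\mu$ is at least $\gamma=1/(4K^5)$. Let $\Delta_\mu$ run a random circuit from this list. The learner contains $\Delta_\mu$ for each of the $K-1$ values of $\mu$.

Given examples of a $k$-junta $h$, the learner first finds its mean $\mu$. This is a multiple of $1/K$, so an estimate within $1/(3K)$ determines it. If $\mu\in\{0,1\}$, then $h$ is constant.

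Otherwise, let $p_i$ be the acceptance probability of $\Delta_\mu$ when the first $i$ coordinates of every example are replaced by fresh random bits and the labels are kept. Then $p_0-p_m\ge\gamma$, while $p_{i-1}=p_i$ whenever the $i$th variable is irrelevant. Estimate every $p_i$ within $\gamma/(5m)$. The largest estimated difference $p_{i-1}-p_i$ is at least $3\gamma/(5m)$. The estimated difference at an irrelevant variable is at most $2\gamma/(5m)$. The largest difference therefore identifies a relevant variable.

Suppose a set $R$ of relevant variables has been found. For each of the at most $K$ assignments to $R$, apply this procedure to the corresponding restriction of $h$. Examples for the restriction are obtained by keeping those that agree with the assignment, and then rerandomizing the coordinates in $R$. This costs a factor $O(K)$ in sample size. If all restrictions are constant, then $R$ is complete. Otherwise a new relevant variable is found.

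There are at most $k+1$ rounds and $K^{O(1)}$ estimates. Using $K^{O(1)}$ repetitions for each, all of them are accurate, and enough examples survive the filtering, with probability at least $2/3$. The total size is $K^{O(r)}$. □

## 4. Symmetric Query Languages

A clause has *type* $(p,q)$ if it has $p$ positive and $q$ negative literals. A symmetric language that contains one clause of a type contains them all. Let $W(\mathcal Q_n)$ be the maximum of $\binom{p+q}{p}$ over the types that occur in $\mathcal Q_n$. This quantity determines the basis size up to a polynomial factor.

LEMMA 4.1. *If $\mathcal Q$ is symmetric, then $W(\mathcal Q_n)\le\beta(\mathcal Q_n)\le2(n+1)^4\,W(\mathcal Q_n)$.*

PROOF. No assignment falsifies two distinct clauses on the same set of variables. This gives the lower bound.

For the upper bound, fix a type with $p+q\ge1$. Set each variable to 0 independently with probability $p/(p+q)$. The most likely number of zeros among $p+q$ variables is $p$. So a given clause of this type is falsified with probability at least $1/\big((n+1)\binom{p+q}{p}\big)$.

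There are at most $3^n$ clauses. After $2n(n+1)W(\mathcal Q_n)$ draws, the probability that some clause of this type has not been falsified is at most $3^ne^{-2n}<1$. Take the union of the resulting sets over the at most $(n+1)^2$ types. The empty clause is falsified by any assignment. □

Next we turn reasoning into classification. A *product set* in $[N]^p$ is a set of the form $A_1\times\dots\times A_p$.

LEMMA 4.2. *Suppose that $\mathcal Q_n$ contains all clauses of type $(p,q)$, where $pN\le p+q\le n$. Then a reasoning algorithm of cost $T$ for worlds with at most $s+n^2$ terms yields a classification algorithm for unions of at most $s$ product sets in $[N]^p$. Its cost is bounded by a fixed polynomial in $n$ and $T$.*

PROOF. Use $p$ blocks of variables $x_{j,1},\dots,x_{j,N}$. An assignment is *well formed* if each block contains exactly one zero. The positions of the zeros then encode a point of $[N]^p$.

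Given a union $g$ of product sets, define a world $f$. On a well-formed assignment, $f$ equals the value of $g$ at the encoded point. On all other assignments it equals 1. The latter are covered by at most $n^2$ terms, each stating that a block has no zero or has two specified zeros. Each product set contributes the single term $\bigwedge_j\bigwedge_{a\notin A_j}x_{j,a}$. So $f$ has at most $s+n^2$ terms. A membership query to $f$ requires at most one query to $g$.

For $z\in[N]^p$, let $\alpha_z$ be the following clause of type $(p,q)$. It contains the variables $x_{j,z_j}$ positively. It contains all other block variables, and $p+q-pN$ further variables, negatively. Every assignment that falsifies $\alpha_z$ is well formed and encodes $z$. Hence
$$f\models\alpha_z\iff g(z)=0.$$
When $g(z)=1$, any fixed assignment falsifying $\alpha_z$ serves as the counterexample. Thus a classification trial on $z$ can be handled by a reasoning trial on $\alpha_z$. □

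THEOREM 4.3. *Assume Hypothesis J, and let $\mathcal Q$ be symmetric. Then $(\mathrm{DNF},\mathcal Q)$ has an MB-L2R algorithm if and only if $\mathcal Q$ is common.*

PROOF. One direction is Theorem 2.2.2. For the other, suppose that there is an algorithm and that $\mathcal Q$ is not common. With $s=n$, the classification algorithms given by Lemma 4.2 have cost at most $n^c$, where $c$ does not depend on $p$, $q$ or $N$. Take the corresponding $C\ge1$ from Corollary 3.2.

By Lemma 4.1, for infinitely many $n$ the language contains a type with $\binom{p+q}{p}\ge n^{4C}$. Complementing all variables exchanges $p$ and $q$ and preserves DNF size, so we may assume that $1\le p\le q$. Put $a=\lfloor\log((p+q)/p)\rfloor\ge1$ and $N=2^a$. Then $pN\le p+q$, and
$$\binom{p+q}{p}\le\left(\frac{e(p+q)}{p}\right)^p\le2^{(a+3)p}\le2^{4ap}.$$
It follows that $C\log n\le ap\le n$.

Identify $[N]^p$ with $\{0,1\}^{ap}$. Every term over these $ap$ variables is a product set. Lemma 4.2 therefore gives a classification algorithm of cost $n^c$ for $n$-term DNF over $ap$ variables, contradicting Corollary 3.2. □

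COROLLARY 4.4. *Assume Hypothesis J, and let $w(n)\le n$. The problem $(\mathrm{DNF},\,w(n)\text{-CNF})$ has an MB-L2R algorithm if and only if $w(n)=O(\log n)$. The problem $(\mathrm{DNF},\,w(n)\text{-quasi-Horn})$ has one if and only if $w(n)=O(1)$.*

PROOF. The respective values of $W(\mathcal Q_n)$ are $\binom{w}{\lfloor w/2\rfloor}$ and $\binom{n}{\min(w,\lfloor n/2\rfloor)}$. Apply Lemma 4.1 and Theorem 4.3. □

The lower bound also applies to Exact Learning to Reason with a grace period, using membership queries and equivalence queries whose hypotheses are circuits. In Lemma 4.2, while an equivalence query is pending, predict with its hypothesis on an assignment falsifying $\alpha_z$. A mistake supplies a counterexample to that query. Once the grace period ends, predict with the answer to $\alpha_z$.

## 5. Quasi-Horn Queries under a Polynomial Assumption

Quasi-Horn clauses may be long, so Lemma 4.2 can be used with $N$ proportional to $n$. This leaves room to replace the exponential assumption by a polynomial one.

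THEOREM 5.1. *Assume Hypothesis PRG. If $w(n)$ is unbounded, then $(\mathrm{DNF},\,w(n)\text{-quasi-Horn})$ has no MB-L2R algorithm.*

PROOF. Suppose that it has one. For worlds with at most $n^3$ terms, Lemma 4.2 gives classification algorithms of cost $T=n^c$, where the positive integer $c$ is independent of $p$ and $N$. Put $r=3c+1$.

Choose $\sigma_\emptyset\in\{0,1\}^N$ uniformly. For a sequence $v$ over $[N]$ and for $a\in[N]$, let $\sigma_{va}$ be the $a$th block of $N$ bits of $\Phi_N(\sigma_v)$. For $u\in[N]^r$, let $b_u$ be the first bit of $\sigma_u$. The table $(b_u)$ is indistinguishable from uniform by circuits of polynomial size. This follows by replacing the polynomially many applications of $\Phi_N$ by uniform strings, one at a time, starting from the root.

The bit $b_u$ is computed from $\sigma_\emptyset$ by a complete $d$-ary tree of height $r$. A node of height $j$ carries a position $i\in[N]$ in $\sigma_{u_1\cdots u_j}$, and the root carries position 1. If $j\ge1$, the node also carries the predicate that computes bit $i$ of block $u_j$ of $\Phi_N$. Its children carry the positions that this predicate reads.

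For large $N$, predicates can be named by elements of $[N]$. Let the *trace* $\tau(u)\in[N]^p$ list $u$ and all these positions and predicates. The length $p$ depends only on $r$ and $d$, and the trace does not depend on $\sigma_\emptyset$. Put $g(\tau(u))=b_u$, and let $g=1$ on all other points.

We claim that $g$ is a union of $pN^2+O(1)$ product sets. A wrong root position is one product set. Every other entry outside $u$ is determined by two entries, namely a component of $u$ and a position. So the event that it is wrong is a union of $N^2$ product sets. These sets cover exactly the points that are not traces.

There are $O(1)$ choices of predicates and leaf bits that make the root evaluate to 1. For each, take the product set that fixes those predicates and restricts each leaf to the positions where $\sigma_\emptyset$ has the chosen bit. A trace lies in one of these sets exactly when its label is 1. This proves the claim.

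Take any of the infinitely many large $n$ with $w(n)\ge p$, and put $N=\lfloor n/p\rfloor$. Lemma 4.2 applies with $q=pN-p$, and the world has at most $n^3$ terms. Given a table $(b_u)$, run the classification algorithm on the traces of $10T$ independent uniform elements of $[N]^r$. Answer its membership queries from the table, and accept if it makes at most $T$ mistakes.

A table produced by the generator is accepted with probability at least $2/3$. Now let the table be uniform. The run reads $O(T^2)$ labels, so the probability that some trial uses a label already read is $O(T^3/N^r)=o(1)$. Each prediction of an unread label is wrong with probability $1/2$, conditioned on the past. The acceptance probability is therefore $o(1)$. This contradicts Hypothesis PRG. □

## 6. Query Languages without Symmetry

We now show that, without symmetry, Theorem 2.2.2 can be improved. For effective languages, and under Hypothesis J, the improvement is at most quasi-polynomial in the basis size.

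### 6.1. A Quasi-Polynomial Basis Is Necessary

A set $H$ of clauses *shatters* a set $V$ of variables if each of the $2^{|V|}$ clauses with variable set exactly $V$ is contained in a clause of $H$. The next lemma restates the disambiguation theorem of Alon et al. [2021]. We include the argument for completeness.

LEMMA 6.1.1. *If $\mathcal Q_n$ shatters no set of more than $d$ variables, then $\beta(\mathcal Q_n)\le(n+1)^{d\log(n+1)}$.*

PROOF. Let $S(H)$ be the number of sets shattered by $H$. Then $S(\mathcal Q_n)\le(n+1)^d$, and $S(H)\ge1$ for nonempty $H$. Let $H^{i,0}$ and $H^{i,1}$ consist of the clauses of $H$ that contain $x_i$ and $\overline{x_i}$, respectively. Neither shatters a set containing $x_i$. If both shatter $V$, then $H$ shatters $V\cup\{x_i\}$. Hence $S(H)\ge S(H^{i,0})+S(H^{i,1})$.

Given $\alpha\in\mathcal Q_n$, construct an assignment $b$, starting with $H=\mathcal Q_n$. For $i=1,\dots,n$, let $a$ be the bit that maximizes $S(H^{i,a})$, with ties resolved to 0. If $\alpha\in H^{i,1-a}$, set $b_i=1-a$ and replace $H$ by $H^{i,1-a}$. Otherwise set $b_i=a$.

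The clause $\alpha$ stays in $H$, and $b$ falsifies it. Each replacement at least halves $S(H)$, so there are at most $d\log(n+1)$ replacements. Their positions determine $b$, and the bound follows. □

THEOREM 6.1.2. *Assume Hypothesis J. If $\mathcal Q$ is effective and $(\mathrm{DNF},\mathcal Q)$ has an MB-L2R algorithm, then $\beta(\mathcal Q_n)\le n^{O(\log^2n)}$.*

PROOF. Suppose that $\mathcal Q_n$ shatters $V$. Regard an $n$-term DNF $g$ over $V$ as a world over all $n$ variables. Given $z\in\{0,1\}^V$, take the clause on $V$ that is falsified only by $z$, and extend it in polynomial time to a clause $\alpha_z\in\mathcal Q_n$.

Then $g\models\alpha_z$ if and only if $g(z)=0$. If $g(z)=1$, any assignment falsifying $\alpha_z$ is a counterexample. We obtain a classification algorithm over $V$ whose cost is a fixed polynomial in $n$. By Corollary 3.2, $|V|=O(\log n)$. Now apply Lemma 6.1.1. □

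### 6.2. Learning to Reason without a Small Basis

THEOREM 6.2.1. *There is an effective language $\mathcal Q$ with $\beta(\mathcal Q_n)=n^{(1-o(1))\log n/\log\log n}$ for which $(\mathrm{DNF},\mathcal Q)$ has an MB-L2R algorithm. The algorithm asks no membership queries.*

PROOF. For large $n$, put $\kappa=\lfloor\log n/\log\log n\rfloor$, $L=\lfloor\log(n/\kappa)\rfloor$ and $N=2^L$. We encode $\kappa$ numerical attributes in unary. For $\theta\in\{0,\dots,N-1\}^\kappa$, let $x^\theta$ set $x_{j,i}=1$ exactly when $i\le\theta_j$, for $j\in[\kappa]$ and $i\in[N]$. It sets all remaining variables to 0.

Let $\mathcal Q_n$ consist of the clauses $\alpha_\theta$, where $\alpha_\theta$ is falsified only by $x^\theta$. Then $\beta(\mathcal Q_n)=N^\kappa$, which is the stated size. To extend a clause that has an extension, take $\theta_j$ to be the largest index of a negative literal in block $j$, or 0 if there is none. So $\mathcal Q$ is effective.

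We have $f\not\models\alpha_\theta$ exactly when $f(x^\theta)=1$. For each term of $f$, the points $\theta$ for which $x^\theta$ satisfies it form a product of intervals. The task is thus to learn a union of boxes (cf. Beimel and Kushilevitz [1998]), and the standard dyadic decomposition suffices.

Every interval is a union of at most $2L$ dyadic intervals. So, if $f$ has $s$ terms, the set $\{\theta:f(x^\theta)=1\}$ is the union of a family $\mathcal R$ of at most $s(2L)^\kappa$ dyadic boxes. Every point lies in $(L+1)^\kappa$ dyadic boxes.

The algorithm keeps a list of dyadic boxes, initially empty. It answers "no" exactly when $\theta$ lies in a listed box. After a wrong "yes", it inserts all dyadic boxes containing $\theta$. After a wrong "no", it deletes all listed boxes containing $\theta$.

A member of $\mathcal R$ is never deleted, and every wrong "yes" inserts a new member of $\mathcal R$. Every wrong "no" undoes at least one insertion. The number of mistakes is therefore at most
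$$s(2L)^\kappa\big(1+(L+1)^\kappa\big)\le2s(2\log^2n)^\kappa\le sn^3.$$
The same bound holds for the length of the list, so the time is polynomial. □

## 7. Learning to Reason with All CNF Queries

Khardon and Roth [1997, Theorem 6.4.1] also treat worlds that have both a small CNF and a small DNF. There too the queries are restricted, to those that are common or share a basis with the world. In contrast to Theorem 4.3, no restriction is needed for these worlds in the on-line setting.

THEOREM 7.1. *There is an on-line reasoning algorithm for all CNF queries, using membership queries, whose mistake bound is polynomial in $n$ and the CNF and DNF sizes of the world. Its time per trial is polynomial in these quantities and the length of the query.*

PROOF. Bshouty [1995] gives a deterministic algorithm that learns any $f$ from membership and equivalence queries, in time polynomial in $n$ and the two sizes. Its hypotheses are formulas. Run it until it proposes a hypothesis $h$. Keep also a set $\Gamma$ of models of $f$, initially empty.

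For a clause $\alpha$ and an assignment $x$, let $x[\alpha]$ be obtained from $x$ by resetting the variables of $\alpha$ so as to falsify $\alpha$. Answer "no" exactly when $h(x[\alpha])=1$ for some $x\in\Gamma$.

After a mistake, query $f(x[\alpha])$ for every $x\in\Gamma$. If one of these values differs from that of $h$, pass the assignment to Bshouty's algorithm as a counterexample and obtain its next hypothesis. This happens polynomially many times.

Otherwise the mistake was a wrong "yes", since an assignment with $f(x[\alpha])=1$ would have made "no" correct. Add the counterexample $x'$ to $\Gamma$.

To bound the number of additions, fix a smallest DNF for $f$, and consider a term satisfied by $x'$. Suppose an earlier $x\in\Gamma$ also satisfied this term. Every coordinate of $x[\alpha]$ agrees with $x$ or with $x'$, so $x[\alpha]$ would satisfy it too. But $f(x[\alpha])=h(x[\alpha])=0$. Hence each added model satisfies a term that no earlier model satisfies, and $|\Gamma|$ never exceeds the DNF size. □

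## 8. Conclusions

The monotone basis was introduced into Learning to Reason in order to analyze one knowledge representation. Under Hypothesis J, it governs the problem itself. For DNF worlds, a polynomial basis is necessary and sufficient when the query language is symmetric, and a quasi-polynomial basis is necessary whenever the language is effective.

Two questions remain. For effective languages, the largest feasible basis size lies between $n^{\Omega(\log n/\log\log n)}$ and, under Hypothesis J, $n^{O(\log^2n)}$. We have not closed this gap. We also do not know whether the $O(\log n)$ threshold for clause width follows from a polynomial hardness assumption, as the threshold for quasi-Horn queries does.
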